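# Lossless Extensions with the Largest Spectral Gap and the Contraction Factor of the WaveHoltz Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcia, Appelö and Runborg proved convergence of the WaveHoltz iteration for a one-dimensional impedance problem by embedding it, for one period, in an energy conserving problem that is not at resonance. In this paper we ask how far from resonance such an embedding can be. For wave equations with impedance conditions or damping on a bounded Lipschitz domain of any dimension, we determine the largest possible spectral gap exactly, in terms of the resolvent norm at a complex frequency. We then show that one minus the energy norm of the WaveHoltz operator equals the square of the relative gap, up to absolute constants. Finally, for a convex domain of diameter $L$ with unit wave speed, no interior damping and an impedance bounded below on the whole boundary, we prove that the gap for one period tends to $\pi/L$ as $\omega\to\infty$. In that case the norm is $1-(\pi^2/6-1/4)\pi^2/(\omega L)^2+o(\omega^{-2})$ in every dimension.

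## 1. Introduction

The WaveHoltz iteration [1] solves the Helmholtz equation
$$\nabla\cdot(c^2(x)\nabla u)+\omega^2u=f(x),\qquad x\in\Omega\subset\mathbb R^d,$$
by repeatedly filtering a solution of the wave equation over one period $T=2\pi/\omega$. Each step multiplies the error by a linear operator $\mathcal S$. When energy is conserved, the convergence rate is $1-\mathcal O(\delta^2)$, where $\delta$ is the relative gap between $\omega$ and the nearest eigenfrequency.

Impedance conditions destroy the orthogonal eigenfunction expansion behind this result. Garcia, Appelö and Runborg [7] recovered it for $d=1$. They embedded the interval in a longer one with Neumann ends, from which no echo returns within a period, and moved an endpoint until $\omega$ was not an eigenfrequency. Their argument gives a positive gap of unspecified size. They also observed numerically that $1-\|\mathcal S\|$ can be as small as $\omega^{-2}$ for $d=1$, but found no such example for $d>1$.

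The extension is a free choice, so we ask for the best one. *Among all lossless systems that reproduce a dissipative wave equation for a time $\tau$, how large can the spectral gap around $\omega$ be?* Weyl's law suggests a poor answer, since the mean spacing of the eigenfrequencies of a fixed cavity is of order $\omega^{1-d}$.

Let $A$ generate the wave equation with impedance conditions or damping on a bounded Lipschitz domain. Our main result, Theorem 3.3, is that a gap $g>0$ can be achieved if and only if
$$g\tau<\pi\qquad\text{and}\qquad\big\|(g\cot(g\tau)-i\omega-A)^{-1}\big\|\le\frac{\sin(g\tau)}{g}.\tag{1.1}$$
We denote the largest gap by $G(\tau)$. Every gap below $G(\tau+T)$ is achieved at $\omega$ and $-\omega$ simultaneously by a real wave equation, obtained by attaching tuned strings with Neumann ends. An ordinary surrounding medium cannot be used: for $d\ge2$ it cannot reproduce an impedance condition for any length of time.

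With the optimal gap, the method of [7] is sharp. In the energy norm, $1-\|\mathcal S\|$ lies between two absolute multiples of $(G(T)/\omega)^2$. For smooth nontrapping media with no interior damping and a fully absorbing boundary, we bound both quantities at high frequency in terms of the longest ray. For a convex domain with $c=1$ the bounds coincide and give
$$G(T)\to\frac{\pi}{\operatorname{diam}\Omega},\qquad\omega^2(1-\|\mathcal S\|)\to\Big(\frac{\pi^2}6-\frac14\Big)\frac{\pi^2}{(\operatorname{diam}\Omega)^2}.$$
Thus the best gap does not shrink with the frequency, and the worst case found in [7] occurs in every dimension.

Since [7], Rotem, Runborg and Appelö [12] have proved convergence for stable semi-discretizations. Their quantitative bound involves the eigenvalues of the discretization and the condition number of its eigenvectors. Runborg and Backman [13] treated constant coefficients on $\mathbb R^d$ in weighted norms, and list bounded impedance problems with $d>1$ as unresolved. Deflation of the modes closest to $\omega$ is studied in [2]. These works do not determine $\|\mathcal S\|$ for a dissipative problem.

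Our tools have a longer history. Modelling friction by a string goes back to Lamb [11], and the system with infinite strings below is a unitary dilation in the sense of Sz.-Nagy [14]. Dilations valid for finitely many steps were introduced by Egerváry [6]. The closest results on their spectra that we know concern a single step: the constrained dilations of Choi and Li [4], and the dilations with prescribed eigenvalues of Bercovici and Timotin [3]. We use Krein's theorem on extensions that preserve a gap [10], and the device of placing an eigenvalue of maximal multiplicity at the edge of the gap also comes from his work. Trigonometric weights related to those in (1.1) appear in Wei's semigroup estimate [15]. The use of defect measures to obtain a sharp constant from the longest ray follows Galkowski, Spence and Wunsch [8], who did this for the outgoing resolvent.

Section 2 introduces the iteration and its extensions. In Section 3 we find the largest gap, and in Section 4 we relate it to $\|\mathcal S\|$. Section 5 treats high frequencies, Section 6 gives examples, and Section 7 concludes. Two technical lemmas are proved in the appendices.

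## 2. The Iteration and Its Lossless Extensions

### 2.1. The General Iteration

Let $\Omega$ be a bounded, connected Lipschitz domain and let $\partial\Omega_D$ be a relatively open, possibly empty, part of its boundary. We consider
$$\nabla\cdot(c^2\nabla u)+(\omega^2+i\omega\eta)u=f,\qquad u=0\text{ on }\partial\Omega_D,\qquad c^2\partial_nu=i\omega\gamma u\text{ on }\partial\Omega\setminus\partial\Omega_D.\tag{2.1}$$
The coefficients are bounded and measurable, with $c\ge c_{\min}>0$ and $\eta,\gamma\ge0$. Set
$$V=\{v\in H^1(\Omega):v|_{\partial\Omega_D}=0\},\qquad a(v,\phi)=\int_\Omega c^2\nabla v\cdot\nabla\bar\phi\,dx.$$
We collect the losses in the compact operator
$$\Gamma:V\to Y:=L^2(\partial\Omega;\gamma\,dS)\oplus L^2(\Omega;\eta\,dx),\qquad\Gamma v=(v|_{\partial\Omega},v),$$
and assume throughout that $\Gamma\ne0$. The unforced wave equation is
$$(w_{tt},\phi)+(\Gamma w_t,\Gamma\phi)+a(w,\phi)=0,\qquad\phi\in V.\tag{2.2}$$

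Let $\dot V$ be $V$ with inner product $a$, taken modulo constants if $\partial\Omega_D=\emptyset$. The energy space is $\mathcal H=\dot V\times L^2(\Omega)$, with elements $z=(v,p)$. The generator of (2.2) is $A(v,p)=(p,r)$. Its domain consists of the pairs with $p\in V$ for which some $r\in L^2(\Omega)$ satisfies
$$(r,\phi)+a(v,\phi)+(\Gamma p,\Gamma\phi)=0,\qquad\phi\in V.\tag{2.3}$$
It is standard that $A$ generates a contraction semigroup and has compact resolvent. We write
$$B=A+i\omega,\qquad\text{so that}\qquad\operatorname{Re}(Bz,z)=-\|\Gamma p\|^2.\tag{2.4}$$
Every $p\in V$ occurs in some $z\in D(A)$, since (2.3) can be solved for $v$ when $r$ is a suitable constant. Problem (2.1) is uniquely solvable exactly when $B$ is invertible. We then call $\omega$ non-resonant.

The general WaveHoltz iteration [7] has the fixed point $(\operatorname{Re}u,\omega\operatorname{Im}u)$, and its error satisfies $e^{n+1}=\mathcal Se^n$, where
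$$\mathcal S=\int_0^TK(t)e^{tA}\,dt,\qquad K(t)=\frac2T\Big(\cos\omega t-\frac14\Big).$$
We always take $\|\mathcal S\|$ in $\mathcal H$. The constant mode that may have been factored out is multiplied by $-1/2$ in each step. Hence $\|\mathcal S\|<1$ also gives convergence in $H^1\times L^2$.

The filter function $\mu(\lambda)=\int_0^TK(t)e^{i\lambda t}dt$ depends only on $\lambda/\omega$ and satisfies $\mu(-\lambda)=\overline{\mu(\lambda)}$. We need the following bounds.

**Lemma 2.1** ([7, Lemma 2.2]). *We have $\mu(\omega)=1$. For $\lambda=\omega(1+r)\ge0$,*
$$|\mu(\lambda)|\le1-\tfrac{15}{32}r^2\ \text{ if }|r|\le\tfrac12,\qquad|\mu(\lambda)|\le\tfrac7{3\pi}\ \text{ if }|r|\ge\tfrac12.$$
*Moreover, $|\mu(\lambda)|=1-b_1r^2+\mathcal O(|r|^3)$ as $r\to0$, where $b_1=\pi^2/6-1/4$.*

**Definition 2.2.** A *$\tau$-extension* is a self-adjoint operator $H$ on a Hilbert space containing $\mathcal H$ such that
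$$Pe^{-itH}z=e^{tA}z,\qquad z\in\mathcal H,\quad0\le t\le\tau,$$
where $P$ is the orthogonal projection onto $\mathcal H$. Its *gap* is $\operatorname{dist}(\omega,\operatorname{spec}H)$. The supremum of the gaps of all $\tau$-extensions is denoted by $G(\tau)$.

### 2.2. Extension by an Ordinary Medium

It is suggested in [7, Remark 2.10] that simple geometries in higher dimensions could be treated with an enclosing box. This cannot be done exactly.

**Proposition 2.3.** *Let $d\ge2$, $\eta=0$, $\partial\Omega_D=\emptyset$ and $\tau>0$. Let $\widetilde\Omega\supset\overline\Omega$ be bounded and open, and let $\tilde c\in L^\infty(\widetilde\Omega)$ extend $c$ and have a positive lower bound. Consider $\tilde w_{tt}=\nabla\cdot(\tilde c^2\nabla\tilde w)$ in $\widetilde\Omega$ with Dirichlet or Neumann conditions. Then for some data $(0,p)$, with $p\in L^2(\Omega)$ extended by zero, $\tilde w$ differs from the solution of (2.2) in $(0,\tau)\times\Omega$.*

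*Proof.* Suppose the solutions always agree. By Duhamel's principle they also agree for zero data and forcing $\theta(t)F$, where $F\in L^2(\Omega)$ and $\theta$ is smooth and vanishes near $t=0$. The energy estimate, after an integration by parts in time, bounds both solutions and their time derivatives in $H^1$ by $C\|F\|_{V^*}$. By density they therefore agree for all $F\in V^*$, where $F$ acts on functions on $\widetilde\Omega$ by restriction.

Fix a real $\theta$ with $\theta(\tau)=1$. For any real $\phi\in V$, the function $w=\theta(t)\phi(x)$ solves (2.2) with a sum of three such forcings. Subtract its weak equation from that of the corresponding $\tilde w$, and test with $\tilde w_t$. With $O=\widetilde\Omega\setminus\overline\Omega$ this gives
$$\frac12\int_O\big(\tilde w_t^2+\tilde c^2|\nabla\tilde w|^2\big)(t)\,dx=\|\Gamma\phi\|^2\int_0^t\theta'(s)^2ds.$$
Hence $\|\tilde w(\tau)\|_{H^1(O)}\le C\|\phi\|_{L^2(\partial\Omega)}$. Taking the trace from $O$ yields $\|\phi\|_{H^{1/2}(\partial\Omega)}\le C\|\phi\|_{L^2(\partial\Omega)}$ for all $\phi$, which is false when $d\ge2$. $\square$

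## 3. The Largest Gap

### 3.1. Extension by Strings

Choose a real orthonormal basis $(e_j)$ of $Y$, and attach to each $e_j$ a string of unit speed and length $\ell_j$. The lengths are either all infinite or all in a compact subinterval of $(0,\infty)$. We regard $\mathcal Y=\bigoplus_jL^2(0,\ell_j)$ as a subspace of $L^2(0,\infty;Y)$, and take derivatives on each string separately. The operator
$$\mathcal D(p,q)=(p,q'),\qquad D(\mathcal D)=\{(p,q):p\in V,\ q,q'\in\mathcal Y,\ q(0)=\Gamma p\},$$
from $L^2(\Omega)\oplus\mathcal Y$ to $\dot V\oplus\mathcal Y$ is closed and densely defined. Therefore
$$\tilde A=\begin{pmatrix}0&\mathcal D\\-\mathcal D^*&0\end{pmatrix}$$
is skew-adjoint and $H=i\tilde A$ is self-adjoint. This is the first order form of the real, energy conserving wave equation $\tilde w_{tt}+\mathcal D^*\mathcal D\tilde w=0$.

We write states as $(v,\sigma;p,q)$, where $\sigma$ is the strain and $q$ the velocity of the strings. The space $\mathcal H$ is embedded by $\sigma=q=0$. As in [7], the displacement is thus extended by a constant and the velocity by zero. Changing the sign of $(p,q)$ turns $H$ into $-H$, so $\operatorname{spec}H$ is symmetric about $0$.

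Integration by parts gives $\tilde A(v,\sigma;p,q)=(p,q';r,\sigma')$. The domain is described by $(p,q)\in D(\mathcal D)$, $\sigma'\in\mathcal Y$, the Neumann conditions $\sigma_j(\ell_j)=0$ for finite strings, and
$$(r,\phi)+a(v,\phi)=(\sigma(0),\Gamma\phi),\qquad\phi\in V,\tag{3.1}$$
for some $r\in L^2(\Omega)$.

The waves $y^\pm=(q\mp\sigma)/\sqrt2$ satisfy $\partial_ty^\pm=\mp\partial_sy^\pm$, so $y^+$ is outgoing and $y^-$ is incoming. If $x\in D(\tilde A)$ has $y^-(0)=0$, then (3.1) reduces to (2.3), and
$$Px\in D(A),\qquad P\tilde Ax=APx,\qquad y^+(0)=\sqrt2\,\Gamma p.\tag{3.2}$$

**Lemma 3.1.** *If $\ell_j\ge\tau/2$ for all $j$, then $H$ is a $\tau$-extension.*

*Proof.* Let $z\in\mathcal H$ and $x(t)=e^{t\tilde A}z$. Following characteristics, with $y_j^-=y_j^+$ at $s=\ell_j$, we find $y_j^-(t,s)=0$ for $t\ge0$ and $s+t<2\ell_j$. For $\rho\in C_c^\infty(0,\epsilon)$, the average $x_\rho(t)=\int\rho(t')x(t+t')dt'$ is a classical solution with $y^-(t,0)=0$ for $0\le t<\tau-\epsilon$. By (3.2), $Px_\rho(t)=e^{tA}Px_\rho(0)$ for these $t$. Now let $\rho$ tend to the Dirac mass at $0$. $\square$

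Let $H_\infty$ be the operator with infinite strings. We write $[z,y]$ for the state with interior part $z$ and with $y^-=0$, $y^+(s)=e^{i\omega s}y(s)$. It belongs to $D(H_\infty)$ exactly when $z\in D(A)$, $y\in H^1(0,\infty;Y)$ and $y(0)=\sqrt2\,\Gamma p$. In that case
$$-i(H_\infty-\omega)[z,y]=[Bz,-y'],\qquad\|[z,y]\|^2=\|z\|^2+\|y\|^2.\tag{3.3}$$

### 3.2. A Formula for the Gap

We use the following elementary inequality.

**Lemma 3.2.** *Let $g>0$ and $y_0\in Y$. Over all $y\in H^1(0,\tau;Y)$ with $y(0)=y_0$ and $y(\tau)=0$, the infimum of $\|y'\|^2-g^2\|y\|^2$ is $g\cot(g\tau)\|y_0\|^2$ if $g\tau<\pi$. It is $-\infty$ if $g\tau\ge\pi$ and $y_0\ne0$.*

*Proof.* If $g\tau<\pi$, write $y=y_0\sin(g(\tau-s))/\sin(g\tau)+\tilde y$ with $\tilde y\in H_0^1$. The cross term vanishes, the first term gives the stated value, and $\tilde y$ contributes a nonnegative amount by the Poincaré inequality. The second claim follows since the infimum is nonincreasing in $g$ and tends to $-\infty$ as $g\uparrow\pi/\tau$. $\square$

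We also use Krein's theorem [10]: *if $H_0$ is closed, densely defined and symmetric, and $\|(H_0-\omega)x\|\ge g\|x\|$ on $D(H_0)$ for some real $\omega$ and $g>0$, then $H_0$ has a self-adjoint extension with no spectrum in $(\omega-g,\omega+g)$.*

**Theorem 3.3.** *For $g,\tau>0$ the following are equivalent.*

1. *There is a $\tau$-extension with gap at least $g$.*
2. *We have $g\tau<\pi$, and all $z=(v,p)\in D(A)$ satisfy*
$$\|Bz\|^2+2g\cot(g\tau)\|\Gamma p\|^2\ge g^2\|z\|^2.\tag{3.4}$$
3. *The resolvent in (1.1) exists and (1.1) holds.*

*Moreover, $G(\tau)<\pi/\tau$, and some $\tau$-extension has gap $G(\tau)$.*

The construction of an extension rests on the next lemma. For finite strings, let $H_0$ be the restriction of $H$ to the states with $q_j(\ell_j)=0$ for all $j$. It is closed and symmetric. Cutting off $q$ near the ends shows that it is densely defined.

**Lemma 3.4.** *If condition 2 holds and $\ell_j\le\tau/2$ for all $j$, then $\|(H_0-\omega)x\|\ge g\|x\|$ on $D(H_0)$.*

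*Proof.* Both $q$ and $\sigma$ vanish at the ends, so the extension of $x$ by zero lies in $D(H_\infty)$. Apply $e^{-i\tau H_\infty/2}$ to it. This changes neither side of the desired inequality. The new state has no incoming wave, and its outgoing wave is supported in $[0,\tau]$. It therefore has the form $[z,y]$ with $y=0$ on $[\tau,\infty)$. By (3.3), Lemma 3.2 and (3.4),
$$\|(H_0-\omega)x\|^2-g^2\|x\|^2=\|Bz\|^2-g^2\|z\|^2+\|y'\|^2-g^2\|y\|^2\ge0.\qquad\square$$

*Proof of Theorem 3.3.* **2 ⇔ 3.** Put $\epsilon=g\cot(g\tau)$. By (2.4),
$$\|(\epsilon-B)z\|^2=\|Bz\|^2+2\epsilon\|\Gamma p\|^2+\epsilon^2\|z\|^2.$$
Since $g^2+\epsilon^2=g^2/\sin^2(g\tau)$, inequality (3.4) says that $\epsilon-B$ is bounded below by $g/\sin(g\tau)$. As $A$ has compact resolvent, this is condition 3.

**1 ⇒ 2.** Fix $z\in D(A)$ and $\chi\in C_c^\infty([0,\tau))$ with $\chi(0)=1$, extended by zero for $t\ge\tau$. Set $\phi(t)=-\chi'(t)z-\chi(t)Bz$. For any $\tau$-extension $H$, define
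$$U(t)=e^{-it(H-\omega)},\qquad x=\int_0^\tau U(t)\phi(t)\,dt.$$
Then $x\in D(H)$ and $i(H-\omega)x=\phi(0)+\int_0^\tau U(t)\phi'(t)dt$. For $z_1,z_2\in\mathcal H$ and $0\le s\le t\le\tau$ we have
$$(U(t)z_1,U(s)z_2)=(e^{(t-s)B}z_1,z_2).$$
Thus $\|x\|$ and $\|(H-\omega)x\|$ are the same for every $\tau$-extension, and we may compute them with $H_\infty$.

Let $x_t=[\chi(t)z,\sqrt2\,\chi(t+\cdot)\Gamma p]$. By (3.3), $\frac d{dt}U(t)x_t=-U(t)\phi(t)$. Since $x_\tau=0$, we get $x=x_0$. If some extension has gap at least $g$, it follows that
$$\|Bz\|^2+2\big(\|\chi'\|^2-g^2\|\chi\|^2\big)\|\Gamma p\|^2\ge g^2\|z\|^2.$$
Take the infimum over $\chi$ using Lemma 3.2. A choice of $z$ with $\Gamma p\ne0$ forces $g\tau<\pi$, and we then obtain (3.4).

**2 ⇒ 1.** Let $H$ be the string operator with all $\ell_j=\tau/2$. By Lemma 3.4 and Krein's theorem, $H_0$ has a self-adjoint extension $H_1$ with no spectrum in $(\omega-g,\omega+g)$.

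For $z\in\mathcal H$ and $|t|<\tau/2$, the string components of $e^{-itH}z$ are supported in $s\le|t|$. Short time averages of this solution therefore lie in $D(H_0)$ and solve $ix'=H_1x$. Passing to the limit gives $e^{-itH_1}z=e^{-itH}z$ for $|t|\le\tau/2$. For $z,z'\in\mathcal H$ and $0\le t\le\tau$, Lemma 3.1 now gives
$$(e^{-itH_1}z,z')=(e^{-itH_1/2}z,e^{itH_1/2}z')=(e^{-itH}z,z')=(e^{tA}z,z').$$
Hence $H_1$ is a $\tau$-extension.

Finally, for a fixed $z$ with $\Gamma p\neq0$, inequality (3.4) fails when $g$ is close to $\pi/\tau$. Below $\pi/\tau$ it is a closed condition on $g$. This proves the last statement. $\square$

**Remark 3.5.** If $\omega$ is non-resonant, (3.4) gives $G(\tau)\ge\min(\|B^{-1}\|^{-1},\pi/(2\tau))>0$. If $Bz=0$ for some $z\ne0$, then $\Gamma p=0$ by (2.4), and $G(\tau)=0$.

### 3.3. Tuned Strings

The filter has modulus one at both $\omega$ and $-\omega$, while $H_1$ need not have a gap at $-\omega$. We obtain both gaps by keeping the Neumann ends and lengthening each string by less than half a wavelength. The lengths are chosen so that every string resonates at the edge of the gap.

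**Theorem 3.6.** *Let $0<g<G(\tau+T)$. There are a real orthonormal basis of $Y$ and lengths $\ell_j\in[\tau/2,(\tau+T)/2]$ such that the string operator $H$ is a $\tau$-extension with no spectrum in $(\omega-g,\omega+g)\cup(-\omega-g,-\omega+g)$.*

*Proof.* Put $k=\omega+g$. After a slight increase of $g$, we may assume that $k^2$ is not an eigenvalue of the form $a$ on $V$. For $\psi\in Y$, let $p_\psi\in V$ solve
$$a(p_\psi,\phi)-k^2(p_\psi,\phi)=(\psi,\Gamma\phi),\qquad\phi\in V.$$
The operator $N\psi=\Gamma p_\psi$ is real, compact and self-adjoint. When $\eta=0$, it is a weighted Neumann-to-Dirichlet map. Choose a real orthonormal basis with $Ne_j=n_je_j$, and define the lengths by
$$\cot(k\ell_j)=kn_j,\qquad\tau/2\le\ell_j<\tau/2+\pi/k.\tag{3.5}$$
They lie in the stated range since $\pi/k<T/2$. By Lemma 3.1, $H$ is a $\tau$-extension.

For a square summable sequence $\alpha$, let $q_j(s)=\alpha_j\cos(k(\ell_j-s))$ and $p=p_{q'(0)}$. By (3.5), $\Gamma p=Nq'(0)=q(0)$. Using (3.1), we see that
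$$x_\alpha=\big(\tfrac ikp,\tfrac ikq';\,p,q\big)$$
belongs to $D(H)$ and satisfies $Hx_\alpha=kx_\alpha$. Its end velocities are $q_j(\ell_j)=\alpha_j$.

Now take any $x\in D(H)$, and let $\alpha$ be its sequence of end velocities. This sequence is square summable because the lengths are bounded below. Then $x-x_\alpha\in D(H_0)$. The quantity
$$\|(H-\omega)x\|^2-g^2\|x\|^2=\|(H-k)x\|^2+2g\,((H-k)x,x)$$
is unchanged when $x$ is replaced by $x-x_\alpha$. It is therefore nonnegative by Lemma 3.4, applied with $\tau+T$ in place of $\tau$. This gives the gap at $\omega$, and the symmetry of the spectrum gives the gap at $-\omega$. $\square$

**Remark 3.7.** There is no conflict with Weyl's law. The basis $(e_j)$ is nonlocal, and $k$ is an eigenvalue of multiplicity at least $\dim Y$, which is infinite for $d\ge2$. The extension is used only in the analysis and never has to be computed.

## 4. The Contraction Factor in Terms of the Gap

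We now show that the best extension gives the correct size of $1-\|\mathcal S\|$. No assumption on trapping or on the size of $\omega$ is needed.

**Theorem 4.1.** *Under the assumptions of Section 2.1,*
$$\|\mathcal S\|\le\sup\{|\mu(\lambda)|:\lambda\ge0,\ |\lambda-\omega|\ge G(2T)\}.\tag{4.1}$$
*With $\delta=G(T)/\omega$ we have*
$$\tfrac{15}{128}\,\delta^2\le1-\|\mathcal S\|\le16\pi^2\delta^2.\tag{4.2}$$
*In particular, $\mathcal S$ is a strict contraction whenever $\omega$ is non-resonant.*

*Proof.* For any $T$-extension, $\mathcal S=P\mu(-H)|_{\mathcal H}$. In particular $\|\mathcal S\|\le1$. Theorem 3.6 with $\tau=T$ and $g\uparrow G(2T)$ gives (4.1). Since $G(2T)<\omega/4$, Lemma 2.1 yields
$$1-\|\mathcal S\|\ge\tfrac{15}{32}\big(G(2T)/\omega\big)^2.$$
Multiplying (3.4) by $1/2$ shows that if it holds for $(g,T)$, then it holds for $(g/2,2T)$. Thus $G(2T)\ge G(T)/2$, which proves the lower bound in (4.2).

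The upper bound reads $1-\|\mathcal S\|\le4(G(T)T)^2$, and is trivial if $G(T)T\ge1$. Otherwise take $g\in(G(T),1/T]$. Then (3.4) fails for some unit vector $z$. Since $gT\cot(gT)\ge\cot1>0.64$, with $\kappa=2\|\Gamma p\|^2$ we have
$$\|Bz\|^2+0.64\,\kappa/T\le g^2.$$
Let $\beta=\operatorname{Re}\mu$. This function has its maximum $1$ at $\omega$, and $|\beta''|\le\int_0^Tt^2|K|\,dt\le\frac56T^2$. Hence
$$0\le1-\beta(\lambda)\le\min\big(2,\tfrac5{12}T^2(\lambda-\omega)^2\big),\qquad\lambda\in\mathbb R.$$
The state $x=[z,\sqrt2\,(1-s/T)_+\Gamma p]$ satisfies $\|x-z\|^2=\kappa T/3$ and $\|(H_\infty-\omega)x\|^2=\|Bz\|^2+\kappa/T$. Writing $z=x+(z-x)$, we obtain
$$\begin{aligned}1-\|\mathcal S\|\le\big((1-\beta(H_\infty))z,z\big)&\le\tfrac56T^2\|(H_\infty-\omega)x\|^2+4\|x-z\|^2\\&=\tfrac56T^2\|Bz\|^2+\tfrac{13}6T\kappa\le4g^2T^2.\end{aligned}$$
Let $g\downarrow G(T)$. The last statement of the theorem follows from Remark 3.5. $\square$

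## 5. Analysis at High Frequency

In this section the domain and the coefficients are independent of $\omega$, and we assume:

**(H)** $\eta=0$, $\partial\Omega_D=\emptyset$ and $\gamma\ge\gamma_{\min}>0$. The speed $c$ is the restriction of a smooth positive function on $\mathbb R^d$ that is constant outside a compact set.

A *ray* is an integral curve of the Hamiltonian vector field $X$ of $c(x)|\xi|$ on the set $c(x)|\xi|=1$. Its parameter is travel time. Let $L$ be the supremum of the durations of ray segments lying over $\overline\Omega$, and let $L_0\le L$ be the same supremum for $\Omega$.

**Theorem 5.1.** *Assume (H) and $L<\infty$. For each fixed $m>0$, as $\omega\to\infty$,*
$$\frac\pi L\le\liminf G(mT)\le\limsup G(mT)\le\frac\pi{L_0},\tag{5.1}$$
$$\frac{b_1\pi^2}{L^2}\le\liminf\omega^2(1-\|\mathcal S\|)\le\limsup\omega^2(1-\|\mathcal S\|)\le\frac{b_1\pi^2}{L_0^2}.\tag{5.2}$$
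*If $L_0=L$, both limits exist and are independent of $\gamma$. This is the case, with $L=\operatorname{diam}\Omega$, when $\Omega$ is convex and $c=1$.*

We need two lemmas, proved in Appendices A and B under the hypotheses of the theorem. Let $\mathcal L=-\nabla\cdot c^2\nabla$ on $\mathbb R^d$ and $Q=\mathcal L-\omega^2$.

**Lemma 5.2.** *Suppose that along a sequence $\omega\to\infty$ there are unit vectors $z=(v,p)\in D(A)$ with $\|Bz\|\le g$ and $\|\Gamma p\|^2=\mathcal O(1/\omega)$. Then $g\ge\pi/L$.*

**Lemma 5.3.** *Let $g>\pi/L_0$. For all large $\omega$ there is a smooth $v$, supported in a fixed compact subset of $\Omega$, whose $L^2$ norms satisfy $\|v\|=1$, $\|Qv\|\le2g\omega$ and $\|Q^2v\|=\mathcal O(\omega^2)$.*

*Proof of Theorem 5.1.* Let $0<g<\pi/L$. If $G(mT)<g$ along a sequence $\omega\to\infty$, then (3.4) fails along it. This gives unit vectors with $\|Bz\|\le g$ and $\|\Gamma p\|^2\le\frac g2\tan(gmT)=\mathcal O(1/\omega)$, contrary to Lemma 5.2. The lower bound in (5.1) follows.

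In particular, $G(2T)\ge g$ for large $\omega$. By Lemma 2.1, $1-|\mu(\lambda)|\ge(b_1g^2+o(1))/\omega^2$ when $g\le|\lambda-\omega|\le2g$. The same bound holds for $\lambda\ge0$ with $|\lambda-\omega|\ge2g$, since $15/8>b_1$. Now (4.1) gives the lower bound in (5.2).

For the upper bounds, let $g>\pi/L_0$ and take $v$ from Lemma 5.3. The state $z=(v,-i\omega v-\frac i{2\omega}Qv)$ lies in $D(A)$, has $\Gamma p=0$, and satisfies
$$Bz=\big(-\tfrac i{2\omega}Qv,\,-\tfrac12Qv\big).$$
Using $a(\phi,\phi)=\omega^2\|\phi\|^2+(Q\phi,\phi)$ for $\phi\in C_c^\infty(\Omega)$, we find
$$\|z\|^2=2\omega^2+\mathcal O(\omega),\qquad\|Bz\|^2\le2g^2\omega^2+\mathcal O(\omega).$$
By (3.4), $G(mT)\le\|Bz\|/\|z\|\le g+o(1)$. This completes the proof of (5.1).

Next take $z=(v,0)$, for which $\|z\|^2=\omega^2+\mathcal O(\omega)$. For large $\omega$ the wave does not reach $\partial\Omega$ within one period, so it equals $\cos(t\sqrt{\mathcal L})v$. Therefore
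$$\|z\|^2-\|\mathcal Sz\|^2=\big(\mathcal L\,(1-|\mu|^2(\sqrt{\mathcal L}))v,v\big).$$
With $\zeta=(\lambda^2-\omega^2)/\omega^2$, Lemma 2.1 gives
$$\lambda^2(1-|\mu(\lambda)|^2)\le\omega^2\big(\tfrac12b_1\zeta^2+C|\zeta|^3\big),\qquad\lambda\ge0.$$
It follows that
$$\|z\|^2-\|\mathcal Sz\|^2\le\frac{b_1\|Qv\|^2}{2\omega^2}+\frac{C\|Qv\|\|Q^2v\|}{\omega^4}\le2b_1g^2+o(1).$$
Thus $1-\|\mathcal S\|^2\le(2b_1g^2+o(1))/\omega^2$, which proves the upper bound in (5.2). $\square$

## 6. Examples

### 6.1. An Interval with Outflow Conditions

Let $\Omega=(0,L)$, $c=\gamma=1$ and $\eta=0$, with no Dirichlet end. In characteristic variables, $A$ is two copies of $-\partial_x$ with zero inflow. After removing the factor $e^{i\omega x}$, inequality (3.4) becomes
$$\|y'\|^2+g\cot(g\tau)|y(L)|^2\ge g^2\|y\|^2,\qquad y(0)=0.$$
By Lemma 3.2, this holds exactly when $gL<\pi$ and $\cot(gL)+\cot(g\tau)\ge0$. Hence, at every frequency,
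$$G(\tau)=\frac\pi{L+\tau}.$$
A Neumann interval of length at least $L+\tau$, as used in [7], has gap at most $\pi/(2(L+\tau))$. Even in one dimension, moving an endpoint therefore reaches at most half of the optimal gap.

### 6.2. The Disc and the Ball

The experiments in [7, Section 6.1.1] use $c=1$ on the interval $(0,2)$, the unit disc and the unit ball. For one initial condition in each case, the measured value of $1-\|\mathcal Sz\|/\|z\|$ decays quadratically, nearly linearly and sublinearly in $1/\omega$, respectively. All three domains have diameter $2$, so Theorem 5.1 gives the same answer for each:
$$1-\|\mathcal S\|\sim\frac{b_1\pi^2}{4\omega^2}\approx\frac{3.44}{\omega^2}.$$
The improvement with dimension seen in those experiments is thus not a property of the operator in the energy norm.

## 7. Summary and Future Work

We have determined the largest spectral gap of a lossless system that reproduces a wave equation with impedance conditions or damping for a given time. Tuned strings carry the method of [7] to every dimension, and the resulting estimate of $1-\|\mathcal S\|$ is sharp up to absolute constants. Under (H), it is asymptotically exact when $L_0=L<\infty$.

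The norm $\|\mathcal S\|$ describes the worst single step. It bounds the error after many steps, but that bound need not be sharp, and the computations in [7, 12] show faster convergence once waves have left the domain. We have not found the exact optimum for two simultaneous gaps at $\pm\omega$, which Theorems 3.3 and 3.6 place between $G(\tau+T)$ and $G(\tau)$. It would also be of interest to extend Theorem 5.1 to boundaries with reflecting parts.

## Appendix A. Proof of Lemma 5.2

Put $h=1/\omega$, and let $\operatorname{Op}$ denote semiclassical Weyl quantization. We use the standard calculus [16] and matrix-valued defect measures [9]. For $O=\Omega$ or $O=\mathbb R^d\setminus\overline\Omega$, let $O_r$ be the part of $O$ within distance $r$ of $\partial\Omega$. Integration along lines in Lipschitz charts gives, for small $r$,
$$\|\phi\|_{L^2(\partial\Omega)}^2+r^{-1}\|\phi\|_{L^2(O_r)}^2\le C\|\phi\|_{L^2(O)}\|\phi\|_{H^1(O)}.\tag{A.1}$$

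**Step 1: extension by zero.** Let $Z=1_\Omega(c\nabla v,p)$, and form $F$ from $Bz$ in the same way. Then $\|Z\|=1$ and $\|F\|\le g$ in $L^2(\mathbb R^d)$. Let $\mathcal M(\mathbf q,p)=(c\nabla p,\nabla\cdot(c\mathbf q))$, a skew-symmetric operator. By (2.3), in the sense of distributions,
$$(\mathcal M+i\omega)Z=F+\Psi\,dS,\qquad\Psi=(-cp\vec n,\gamma p),\qquad\|\Psi\|_{L^2(\partial\Omega)}=\mathcal O(h^{1/2}).\tag{A.2}$$
The principal symbol of $h\mathcal M$ is $iM$, where
$$M=c(x)\begin{pmatrix}0&\xi\\\xi^T&0\end{pmatrix}.$$

**Step 2: the limit measure.** Along a subsequence, $Z$ has a matrix defect measure $\boldsymbol\nu$, with trace $\nu$. For a matrix symbol $b\in C_c^\infty$, (A.1) gives $\|\operatorname{Op}(b)Z\|_{L^2(\partial\Omega)}=\mathcal O(h^{-1/2})$. Pairing (A.2) with $h\operatorname{Op}(b)Z$ therefore shows that $(M+I)\boldsymbol\nu=0$. The nonzero eigenvalues of $M$ are $\pm c|\xi|$, and they are simple. Hence
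$$\operatorname{supp}\nu\subset\Sigma:=\{x\in\overline\Omega,\ c(x)|\xi|=1\},\qquad\boldsymbol\nu=ee^*\nu,\qquad e=\tfrac1{\sqrt2}(-\xi/|\xi|,1).$$

We claim that $\nu(\Sigma)=1$. Write $Bz=(f_1,f_2)$ and take $\phi=p$ in (2.3). This gives
$$i\omega\big(\|p\|^2-a(v,v)\big)=(f_2,p)+a(v,f_1)+\|\Gamma p\|^2=\mathcal O(1),$$
so $\|p\|^2\to1/2$. Also $\|h\nabla p\|_{L^2(\Omega)}=\mathcal O(1)$, because $p=f_1-i\omega v$ in $\dot V$.

Multiply $1_\Omega p$ by $\min(1,\operatorname{dist}(x,\partial\Omega)/(\epsilon h))$. By (A.1), this changes it by $\mathcal O(\sqrt\epsilon)$ in $L^2$. For fixed $\epsilon$, the product has gradient $\mathcal O(1/h)$ in $L^2(\mathbb R^d)$. Thus no mass of $1_\Omega p$ escapes to $|\xi|=\infty$, and the last diagonal entry of $\boldsymbol\nu$ has mass $1/2$. That entry is $\nu/2$, which proves the claim.

**Step 3: the boundary term.** Let $b\in C_c^\infty$ be a real scalar symbol and $W=\operatorname{Op}(b)Z$. We show that
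$$\|W\|_{L^2(\partial\Omega)}=o(h^{-1/2}).\tag{A.3}$$
Let $O$ be the exterior of $\Omega$. Take $\rho\in C_c^\infty$ supported in the unit ball with $\int\rho=1$, and let $\epsilon$ be so small that $\hat\rho(\epsilon\xi)\ne0$ on $\Sigma$. Consider symbols $\tilde b=\varpi(x,\xi)\hat\rho(\epsilon\xi)$, where $\varpi$ is a polynomial in $\xi$ with coefficients in $C_c^\infty(\mathbb R^d)$.

The operator $\tilde b(x,hD)$ is a convolution of radius $\epsilon h$ followed by a differential operator. Hence $\tilde b(x,hD)Z=0$ in $O\setminus O_{\epsilon h}$, and
$$\limsup\|W\|^2_{L^2(O\setminus O_{\epsilon h})}\le\int|b-\tilde b|^2d\nu.$$
By the Weierstrass theorem, the right side can be made arbitrarily small. On the remaining layer, (A.1) gives $\|W\|^2_{L^2(O_{\epsilon h})}\le C\epsilon$, since $\|W\|_{H^1}=\mathcal O(1/h)$. Letting $\epsilon\to0$, we conclude that $\|W\|_{L^2(O)}\to0$. Now (A.1) gives (A.3).

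**Step 4: a commutator estimate.** Pair (A.2) with $W$ and take real parts. The boundary term tends to zero by (A.3), so
$$([\operatorname{Op}(b),\mathcal M]Z,Z)=2\operatorname{Re}(F,W)+o(1).$$
The commutator has principal symbol $\{b,M\}$. Differentiating $Me=-c|\xi|e$ gives $e^*\{b,M\}e=\{c|\xi|,b\}=Xb$. Therefore
$$\int Xb\,d\nu\le2g\Big(\int b^2d\nu\Big)^{1/2}.\tag{A.4}$$

Let $L'>L$, $0<g'<\pi/L'$ and $\epsilon>0$. Choose a smooth $\psi\ge0$ that vanishes exactly on $\Sigma$. With $\Phi_t$ the flow of $X$, define for $\xi\ne0$
$$E_t=\exp\Big(-n\int_0^t\psi\circ\Phi_{-t'}\,dt'\Big),\qquad s=\int_0^{L'}E_t\,dt\in[0,L'].$$
Since $XE_t=-n\psi E_t-\partial_tE_t$, we have $Xs=1-E_{L'}$ on $\Sigma$. No ray stays in the compact set $\Sigma$ for time $L'$, so $Xs\ge1-\epsilon$ on $\Sigma$ when $n$ is large.

Take $b=g'\tan(g'(s-L'/2))$ near $\Sigma$, and put $J=\int b^2d\nu$. Then $Xb\ge(1-\epsilon)(g'^2+b^2)$ on $\Sigma$, and (A.4) gives
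$$(1-\epsilon)(g'^2+J)\le2g\sqrt J\le\frac g{g'}(g'^2+J).$$
Thus $g\ge(1-\epsilon)g'$. Letting $\epsilon\to0$, $g'\to\pi/L'$ and $L'\to L$ proves the lemma. $\square$

## Appendix B. Proof of Lemma 5.3

Choose $L'\in(\pi/g,L_0)$ and a ray $(x_t,\xi_t)$ with $x_t\in\Omega$ for $0\le t\le L'$. This segment does not close up in phase space, since $L<\infty$. Let $h=1/\omega$ and $\mathcal P=\frac12(h^2\mathcal L-1)$. On $c|\xi|=1$, the Hamiltonian field of the principal symbol of $\mathcal P$ is $X$. Set
$$\varphi_0(x)=(\pi h)^{-d/4}e^{i\xi_0\cdot(x-x_0)/h-|x-x_0|^2/(2h)},\qquad\varphi_t=e^{-it\mathcal P/h}\varphi_0.$$
The propagation theorem for coherent states [5] states that for every $n$, uniformly for $0\le t\le L'$,
$$\varphi_t(x)=h^{-d/4}e^{i\xi_t\cdot(x-x_t)/h}f_{t,h}\big((x-x_t)/\sqrt h\big)+\mathcal O_{L^2}(h^n),\tag{B.1}$$
where $f_{t,h}$ ranges over a bounded set of Schwartz functions.

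Let $R(t)=(\varphi_t,\varphi_0)=\overline{R(-t)}$. The distance from $(x_t,\xi_t)$ to $(x_0,\xi_0)$ is at least a constant times $t$. Hence (B.1) gives
$$|R(t)|\le C(1+|t|/\sqrt h)^{-2},\qquad|t|\le L'.$$
Remove the phase $e^{i\xi_0\cdot(x-x_0)/h}$ and substitute $x=x_0+\sqrt h\,y$. Then $\mathcal P/\sqrt h$ converges on Schwartz functions to the generator of phase space translations along $X(x_0,\xi_0)$. Schwartz functions form a core for this generator, so the unitary groups converge strongly. Consequently
$$R(\sqrt h\,s)\to e^{-\alpha s^2},\qquad\alpha=\tfrac14|X(x_0,\xi_0)|^2>0.$$

For real $\chi\in C_c^\infty(0,L')$, put $v[\chi]=\int\chi(t)\varphi_t\,dt$. Dominated convergence and integration by parts give
$$\|v[\chi]\|^2=\sqrt h\,\big(\sqrt{\pi/\alpha}\,\|\chi\|^2+o(1)\big),\qquad Q^jv[\chi]=(-2i\omega)^jv[\chi^{(j)}].$$
Since $g>\pi/L'$, we can choose $\chi$ with $\|\chi'\|<g\|\chi\|$.

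By (B.1), each $Q^jv[\chi]$ is $\mathcal O(h^\infty)$ in $L^2$ outside any fixed neighborhood of the curve $x_t$. By elliptic regularity, $v[\chi]$ is smooth and all its derivatives are locally $\mathcal O(h^\infty)$ there. Multiply it by a cutoff in $C_c^\infty(\Omega)$ that equals one near the curve, and normalize. The resulting function has the required properties. $\square$
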